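# The Limits of Fixpoint Characterisations of ATL with Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epistemic μ-calculus is known not to subsume ATL with imperfect information ($\mathrm{ATL}_i$). For one agent who remembers her actions, the known obstacle disappears once past operators are added. We show that, under synchronous perfect recall, coalitions resist this repair and a wide class of others. We consider *local* fixpoint logics, whose operators are arbitrary monotone maps that inspect the whole public past and a bounded part of the future. Suppose that some proposition is public and that one member of a coalition observes a proposition hidden from another. Then no local logic defines coalitional reachability if its variables hold polynomially many bits per class of publicly indistinguishable histories. With public actions, a class of $n$ histories needs $2^{n-O(\log n)}$ bits, and $2^n$ bits suffice.

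Locality cannot be dropped. Consider finitely branching arenas in which each agent has at least two actions, all always available, and sees her own actions. If we add one blind agent with two private actions that have no effect, the epistemic μ-calculus with past subsumes $\mathrm{ATL}_i$. If the added agent has only one action, it does not.

## 1 Introduction

The μ-calculus is the usual yardstick for logics of time and strategies. With perfect information, each long-term operator of Alternating-time Temporal Logic (ATL) is a fixpoint of the one-step coalition operator [1], and the standard algorithms for ATL rest on this fact.

With imperfect information, the two kinds of logic have developed separately. The logic $\mathrm{ATL}_i$ requires the strategies of agents to depend only on what they observe. The epistemic μ-calculus [16] and its alternating variant [4] add knowledge, or one-step abilities, to fixpoint logic. Bulling and Jamroga [4] separated the two kinds of logic for memoryless agents. For synchronous perfect recall, Dima, Maubert and Pinchinat [5] proved that the epistemic μ-calculus cannot express $\langle\!\langle a\rangle\!\rangle\mathrm Fp$, and took this as support for the belief that $\mathrm{ATL}_i$ has no fixpoint axiomatisation. They later deduced that it has no expansion laws, and showed that a single player's winning is expressible when her objective is observable [6].

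These results leave room for a slightly richer calculus. The perfect-recall counterexamples have a single agent, and exploit the fact that a formula cannot tell whether the objective was met earlier on an indistinguishable history. If the agent remembers her actions, recording this one bit is enough [3], and past operators can record it (see also [9]). Modified one-step operators have been proposed as well, to approximate memoryless abilities [10]. One could thus hope that the past, together with well-chosen one-step operators, captures $\mathrm{ATL}_i$.

We prove three results. All concern synchronous perfect recall on finitely branching arenas, where each agent sees her own actions and has at least two, all always available.

First, no such choice of operators exists (Theorem 8). Call *cell* a class of histories with the same public observations. We allow any monotone operators, even uncomputable ones, that look at the current cell, at the earlier cells, and a bounded number of steps below them. We also allow variables to range over richer objects than histories, for instance tuples of histories of a cell. If some proposition is public, and agent $a$ observes a proposition that $b$ does not, then defining $\langle\!\langle a,b\rangle\!\rangle\mathrm Fp$ takes superpolynomially many bits per cell. This holds even if $p$ and all actions are public and $a$ is perfectly informed. With public actions the bound is $2^{n-O(\log n)}$ for cells of size $n$, which matches a subset construction up to a polynomial factor (Proposition 7).

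Second, the lower bound fails as soon as one suitable non-local modality is available (Theorem 3). A *bystander* is an extra agent who sees only her own actions, which nobody else sees and which affect nothing. In the presence of a bystander with two actions, every $\mathrm{ATL}_i$ formula about the other agents has an alternation-free translation into the epistemic μ-calculus with past.

Third, two actions are necessary (Theorem 12). A bystander with one action knows only the time, which gives the indistinguishability relation used in [5]. With her, $\langle\!\langle a,b\rangle\!\rangle\mathrm Fp$ remains inexpressible in the epistemic μ-calculus with past.

Like the proof in [5], our lower bounds combine two winning strategies in an evaluation game. We count with the fooling set for set disjointness [12], applied to certificates across a small cut as in [7]. The certificates are progress measures [11]. The hard games follow the idea of Peterson and Reif [15] of making a less informed agent guess what a better informed one does. The translation borrows from undecidability proofs the simulation of machine steps by alternating between two agents' relations [13].

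Section 2 defines the logics. Section 3 gives the two fixpoint characterisations, and Section 4 the lower bounds. We conclude in Section 5. Two proofs are deferred to the appendices.

## 2 Preliminaries

### 2.1 Parity games

A parity game is played by Eve and Adam on a possibly infinite graph, with an initial position and finitely many priorities. A player who cannot move loses. Eve wins an infinite play if the least priority occurring infinitely often is even.

We use two standard facts [8]. One of the players has a positional winning strategy. A μ-calculus sentence holds at a state of a transition system if and only if Eve wins the associated evaluation game, in which priorities depend only on subformulas.

### 2.2 ATL with imperfect information

A *signature* consists of a finite set $AP$ of propositions, a nonempty finite set $Ag$ of agents and, for each agent $i$:

- a finite set $Act_i\supseteq\{0,1\}$ of actions,
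- a set $O_i\subseteq AP$ of propositions that $i$ observes,
- a set $V_i\subseteq Ag$, containing $i$, of agents whose actions $i$ observes.

The set of joint actions is $Act=\prod_i Act_i$. Actions are *public* if $V_i=Ag$ for all $i$.

**Definition 1.** A *tree-arena* is a finitely branching tree in which every node is labelled with a subset of $AP$, and every node but the root is also labelled with a joint action. Every node has at least one child for each joint action.

This is more restrictive than the definition in [5]. The restrictions only strengthen our negative results, and we use them in the positive ones.

We write $|x|$ for the depth of a node $x$. The *observation* of $i$ at a non-root node is the part of its label that concerns $O_i$ and $V_i$. The *view* of $i$ at $x$ is the sequence of her $|x|$ observations on the way to $x$. We write $x\sim_i y$ if $i$ has the same view at $x$ and $y$.

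A *strategy* for $i$ maps views to actions. For $A\subseteq Ag$, an *$A$-profile* consists of one strategy for each member of $A$. Its *outcomes* from $y$ are the infinite paths from $y$ along which these members follow their strategies. The formulas of $\mathrm{ATL}_i$ are
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\langle\!\langle A\rangle\!\rangle\mathrm X\varphi\mid\langle\!\langle A\rangle\!\rangle\varphi\,\mathrm U\,\varphi ,$$
and $\mathrm Fp$ abbreviates $\top\,\mathrm U\,p$. Let $E_A(x)=\{x\}\cup\{y\mid y\sim_i x\text{ for some }i\in A\}$. A coalition formula holds at $x$ if there is an $A$-profile whose outcomes from all nodes of $E_A(x)$ satisfy its temporal part. A tree-arena satisfies a formula if its root does. The root is alone in its classes, so our lower bounds do not depend on this choice of the "de re" semantics.

### 2.3 Epistemic μ-calculus with past

The *epistemic μ-calculus with past* has the grammar
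$$\varphi::=X\mid p\mid (act_i=\alpha)\mid\neg\varphi\mid\varphi\vee\varphi\mid\Diamond\varphi\mid\Diamond^-\varphi\mid K_i\varphi\mid\mu X.\varphi ,$$
with $X$ positive in $\mu X.\varphi$. The atom $act_i=\alpha$ tests the action in the label of the current node, and is false at the root. The modalities $\Diamond$, $\Diamond^-$ and $K_i$ mean "at some child", "at the parent" and "at all $\sim_i$-related nodes". We write $\Box$ and $\hat K_i$ for the duals of $\Diamond$ and $K_i$. Removing $\Diamond^-$ gives the epistemic μ-calculus.

As abbreviations we use the *programs* of dynamic logic. They are built from $\downarrow$ (go to a child), $\uparrow$ (go to the parent), jumps $\sim_i$ and tests $\eta?$ of sentences, by composition, union and star. The formula $\langle\pi\rangle\theta$ says that $\pi$ can reach a node satisfying $\theta$. It has the usual translation, with $\langle\pi^*\rangle\theta=\mu X.\theta\vee\langle\pi\rangle X$, and it is alternation-free if $\theta$ and the tests are.

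For each regular language of label sequences, some program leads from a node to exactly the descendants reached by reading a word of that language. Another program defines the converse relation. In particular, every regular property of the labels between the root and the current node is definable.

### 2.4 Local fixpoint logics

The *public view* at a node is defined like a view, from the propositions and actions observed by all agents. A *cell* is a maximal set of nodes with the same public view. Cells are finite, they form a tree, and each $\sim_i$-class lies in one cell.

For a cell $C$, let $N_r(C)$ be the set of nodes that lie between $0$ and $r$ steps below a node of $C$ or of an ancestor cell of $C$. It is a finite labelled tree and a union of cells.

**Definition 2.** A *local fixpoint logic* is given by the following data.

- Each cell $C$ has its own finite set of *points*, which depends only on the set of nodes $C$. One point of the root cell is distinguished.
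- There is a family of *operators*, each with an arity $k\ge0$ and a radius $r\geq 1$. In each tree-arena, an operator $O$ maps $k$ sets of points to a set of points, monotonically in each argument. Whether a point $e$ of $C$ belongs to $O(Y_1,\dots,Y_k)$ depends only on $e$, on the labelled tree $N_r(C)$, and on the restrictions of $Y_1,\dots,Y_k$ to the cells in $N_r(C)$.

The formulas $\varphi::=X\mid O(\varphi,\dots,\varphi)\mid\mu X.\varphi\mid\nu X.\varphi$ denote sets of points. A tree-arena satisfies a sentence if the distinguished point belongs to its denotation. For a nondecreasing function $w$, the logic has *width* $w$ if every cell with $n$ nodes has at most $w(n)$ points.

The dual of an operator meets the same conditions, so negation can be added as usual.

Taking nodes as points gives width $n$. This covers the epistemic μ-calculus with past. It also covers its extensions with common knowledge, distributed knowledge, counting, and one-step coalition operators, whether these start from $E_A(x)$ or from the common-knowledge class of $x$. Taking $k$-tuples of nodes of a cell as points gives width $n^k$.

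The evaluation game of a sentence has positions $(\psi,e)$, where $\psi$ is a subformula and $e$ is a point. Fixpoints are unfolded as usual. At $(O(\psi_1,\dots,\psi_k),e)$, with $e$ a point of $C$, Eve moves to an auxiliary position by choosing sets $Y_1,\dots,Y_k$ of points of $N_r(C)$ such that $e\in O(Y_1,\dots,Y_k)$. Adam then chooses $j$ and $e'\in Y_j$, and moves to $(\psi_j,e')$.

Eve wins from the distinguished point exactly when the sentence holds. Indeed, by monotonicity and locality, $O(\psi_1,\dots,\psi_k)$ is an ordinary modal formula $\Diamond_O\bigwedge_j\Box_j\psi_j$ over a transition system whose states are the points and the tuples $(Y_1,\dots,Y_k)$.

## 3 Fixpoint characterisations of $\mathrm{ATL}_i$

### 3.1 With a bystander

Let $c\notin Ag$ be a new agent and let $k\in\{1,2\}$. Adding $c$ to a tree-arena $t$ as a *bystander with $k$ actions* yields a tree $t^{(k)}$. Its nodes are the pairs $(x,u)$ with $x\in t$ and $u\in\{0,\dots,k-1\}^{|x|}$, ordered componentwise. The node $(x,u)$ carries the label of $x$, and the last letter of $u$ as the action of $c$. For $i\in Ag$ we set
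$$(x,u)\sim_i(y,v)\iff x\sim_i y,\qquad\qquad (x,u)\sim_c(y,v)\iff u=v .$$

**Theorem 3.** *For every signature and every $\mathrm{ATL}_i$ formula $\varphi$ over it, one can construct an alternation-free sentence $\varphi'$ of the epistemic μ-calculus with past over $Ag\cup\{c\}$ such that, for every tree-arena $t$ and every node $(x,u)$ of $t^{(2)}$,*
$$t,x\models\varphi\iff t^{(2)},(x,u)\models\varphi' .$$

The proof occupies this subsection. Here "formula" means alternation-free sentence, and all formulas and programs that we construct are independent of $t$. We use the actions of $c$ as a work tape, and then let the resulting machine query the tree-arena.

The *track* $tr_i(z)$ of an agent at a node $z$ is the sequence of her past actions, with every nonzero action replaced by $1$. The *tape* of $z$ is $tr_c(z)$. A program *implements* a relation $R$ on binary words if, from any node with tape $u$, the tapes of the nodes it reaches are exactly the words $v$ with $(u,v)\in R$. Implementable relations are closed under composition, union and star.

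For a binary word $d$, let $\bar d$ be $d$ with each letter doubled, and let $[u|d]=u\,01\,\bar d$. This pairing is injective: read from the right in blocks of two letters, the first block other than $00$ and $11$ is the separator.

**Lemma 4.** *Every recursively enumerable relation on binary words is implemented by a program.*

*Proof.* First let $R$ be length-preserving and recognised by a finite automaton that reads both words in parallel. Fix $a\in Ag$, and consider the program
$$\sim_c\ ;\ (tr_a=tr_c)?\ ;\ \sim_a\ ;\ ((tr_a,tr_c)\in R)?$$
Both tests are regular properties. The first jump preserves the tape, and the second preserves $tr_a$. So the program only transforms the tape according to $R$.

Conversely, let $(u,v)\in R$ and start at $(x,u)$. Since all actions are available, some node $y$ of $t$ has $a$-track $u$. The program can jump to $(y,u)$ and then to $(y,v)$. Hence it implements $R$.

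Next, $\downarrow$ appends an arbitrary bit to the tape, and $\uparrow$ deletes the last bit. Regard $[u|d]$ as two stacks with their tops next to the separator. A push or a pop changes the length by at most two, and shifts a suffix by at most two places. It is therefore a composition of relations already implemented. The same holds for emptiness tests and for the conversions between $u$ and $[u|\varepsilon]$.

Every recursively enumerable relation is computed by a nondeterministic finite control with two binary stacks. By Kleene's theorem, this control is a regular expression over the operations above. ∎

Let $\mathrm{Tape}(\theta)$ be the set of tapes of the nodes that satisfy $\theta$.

**Lemma 5.** *For all formulas $\theta_1,\dots,\theta_k$ and every oracle Turing machine $M$, some formula holds at a node $z$ exactly when $M$ accepts the tape of $z$ with oracles $\mathrm{Tape}(\theta_1),\dots,\mathrm{Tape}(\theta_k)$.*

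*Proof.* Code configurations as binary words. By Lemma 4 there are programs for the following operations.

- $init$ maps an input to the initial configuration.
- $step$ performs a step that is not a query.
- $accept$ is the identity on accepting configurations.
- $query_j$, $yes_j$ and $no_j$ are defined on the configurations that query oracle $j$. They return the query word and the two possible next configurations.

At a node whose tape is such a configuration, $\eta_j=\langle query_j;\sim_c\rangle\theta_j$ holds exactly when the query word is in $\mathrm{Tape}(\theta_j)$. The required formula is
$$\Big\langle init;\Big(step\cup\bigcup_j(\eta_j?;yes_j)\cup\bigcup_j(\neg\eta_j?;no_j)\Big)^*;accept\Big\rangle\top .\qquad ∎$$

Fix a computable injective binary coding of tuples of views. Let $\ulcorner x\urcorner$ code the tuple of the views at $x$ of all agents of $Ag$. The *code* of the node $(x,u)$ is $[u|\ulcorner x\urcorner]$, and $\mathrm{Code}(\theta)$ is the set of codes of the nodes that satisfy $\theta$.

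**Lemma 6.** *For all formulas $\theta_1,\dots,\theta_k$ and every oracle Turing machine $M$, some formula holds at a node $z$ exactly when $M$ accepts the code of $z$ with oracles $\mathrm{Code}(\theta_1),\dots,\mathrm{Code}(\theta_k)$.*

*Proof.* An *extension of $(x,u)$ with content $d$* is a descendant reached by letting all agents, $c$ included, play the actions $01\,\bar d$. Every node has extensions with every content. Such an extension has tape $[u|d]$, so it determines both $d$ and the node it extends. Let $down$ be a program that leads from a node to all its extensions, and let $up$ be its converse.

Call an extension of $(x,u)$ *faithful* if its content is $\ulcorner x\urcorner$. Its tape is then the code of $(x,u)$. We show that being faithful is definable.

For $i\in Ag$ and a possible observation $o$ of $i$, let $occ_{i,o}(x)\in\{0,1\}^{|x|}$ mark the occurrences of $o$ in the view of $i$ at $x$. We use two formulas.

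- $\rho_{i,o}$ says that the current node extends a node $(y,v)$ with $v=occ_{i,o}(y)$. It applies $\langle up\rangle$ to a regular property.
- $\delta_{i,o}$ says that the tape is $[v|d]$, where $d$ codes a tuple of views and $v$ marks the occurrences of $o$ in the view of $i$ in that tuple. It exists by Lemma 5.

Define
$$\mathit{faithful}=\langle up\rangle\top\wedge\bigwedge_{i,o}\hat K_i(\rho_{i,o}\wedge\delta_{i,o}).$$
Let $z$ be an extension of $(x,u)$ with content $d$, and let $z'\sim_i z$ be an extension of $(y,v)$. Agent $i$ sees her own actions, so $tr_i(z')=tr_i(z)$. By injectivity of the pairing, $z'$ has content $d$ and $|y|=|x|$. Hence $y\sim_i x$. If $z'$ satisfies $\rho_{i,o}$, its tape is therefore $[occ_{i,o}(x)|d]$.

Such a node $z'$ exists: it suffices to change the first $|x|$ actions of $c$ in $z$, which $i$ does not see. So the conjunct for $(i,o)$ holds at $z$ exactly when $d$ records the occurrences of $o$ in $i$'s view at $x$ correctly. All conjuncts hold exactly when $d=\ulcorner x\urcorner$.

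It follows that $\mathrm{Code}(\theta_j)=\mathrm{Tape}(\mathit{faithful}\wedge\langle up\rangle\theta_j)$. Let $\eta$ be the formula given by Lemma 5 for $M$ with these oracles. Then $\langle down\rangle(\mathit{faithful}\wedge\eta)$ is as required. ∎

*Proof of Theorem 3.* We use induction on the formula. Propositions and Boolean connectives are immediate. For the empty coalition we take $\Box\varphi'$ and $\mu X.\psi'\vee(\varphi'\wedge\Box X)$.

Let $A\ne\emptyset$, and let $x$ be a node of depth $m$. A *profile of horizon $H$* is an $A$-profile restricted to views of length less than $H$. There are finitely many for each $H$. A node $y$ with $m\le|y|\le H$ is *compatible* with such a profile if its ancestor at depth $m$ is in $E_A(x)$, and the members of $A$ follow the profile from that ancestor to $y$. Views contain the agents' own actions, so compatibility can be decided from the profile, $\ulcorner x\urcorner$ and $\ulcorner y\urcorner$.

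The formula $\langle\!\langle A\rangle\!\rangle\mathrm X\varphi$ holds at $x$ exactly when, for some profile of horizon $m+1$, no compatible node of depth $m+1$ violates $\varphi$. A machine with oracle $\mathrm{Code}(\neg\varphi')$ decides this from $\ulcorner x\urcorner$, by going through all tuples of views of length $m+1$. Lemma 6 gives the translation.

For $\langle\!\langle A\rangle\!\rangle\varphi\,\mathrm U\,\psi$, call $y$ *pending* if $\psi$ fails at $y$ and at all its ancestors of depth at least $m$. The formula holds at $x$ if and only if, for some $H\ge m$ and some profile of horizon $H$:

$(*)$ every compatible pending node satisfies $\varphi$ and has depth less than $H$.

The condition is clearly sufficient. Conversely, take a winning profile. Its compatible pending nodes lie on outcomes, so they satisfy $\varphi$. They form a finitely branching forest with finitely many roots and no infinite branch, so König's lemma provides $H$.

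The formula
$$\theta=\mu X.\neg\psi'\wedge\big(act_c=1\to\Diamond^-X\big)$$
holds at $(y,0^m1^{|y|-m})$ exactly when $y$ is pending. With oracles $\mathrm{Code}(\theta)$ and $\mathrm{Code}(\theta\wedge\neg\varphi')$, a machine can thus check $(*)$ by finitely many queries. It enumerates all horizons and profiles, and accepts when one satisfies $(*)$. We conclude by Lemma 6. ∎

### 3.2 With exponential width

The second characterisation is local. It restates the familiar subset construction over common information [2, 14], and we include it to show that our lower bound is tight.

**Proposition 7.** *For every signature, there is a local fixpoint logic of width $2^n$ in which every $\mathrm{ATL}_i$ formula is definable.*

*Proof.* The points of a cell are its subsets, and all operators meeting Definition 2 are allowed. We translate $\varphi$ into $\hat\varphi$ so that $x\models\varphi$ if and only if $\{x\}$ belongs to the denotation of $\hat\varphi$. Propositions and Boolean connectives are immediate.

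A *prescription* on $C$ gives each member of $A$ an action for each of her views in $C$. For $S\subseteq C$, define four operators.

- $S\in \mathrm{All}(Y)$ if $\{x\}\in Y$ for all $x\in S$.
- $S\in \mathrm{Subj}(Y)$ if $E_A(x)\in Y$ for all $x\in S$.
- $S\in \mathrm{Split}(Y,Z)$ if $S=S_1\cup S_2$ for some $S_1\in Y$ and $S_2\in Z$.
- $S\in \mathrm{Pre}(Y)$ if there is a prescription such that, for every child cell $C'$ of $C$, the set of nodes of $C'$ reached from $S$ under the prescription is in $Y$.

Translate $\langle\!\langle A\rangle\!\rangle\mathrm X\varphi$ as $\mathrm{Subj}(\mathrm{Pre}(\mathrm{All}\,\hat\varphi))$, and $\langle\!\langle A\rangle\!\rangle\varphi\,\mathrm U\,\psi$ as
$$\mathrm{Subj}\big(\mu Z.\ \mathrm{All}\,\hat\psi\vee \mathrm{Split}(\mathrm{All}\,\hat\psi,\ \mathrm{All}\,\hat\varphi\wedge \mathrm{Pre}\,Z)\big).$$
No view occurs in two cells, so profiles below distinct cells can be combined. By induction, the $(k+1)$-th approximant consists of the sets from which a single profile enforces $\varphi\,\mathrm U\,\psi$ within $k$ steps. Membership of a point depends on finitely many points, so the fixpoint is the union of the finite approximants. By König's lemma, it consists of the sets from which some profile enforces $\varphi\,\mathrm U\,\psi$. ∎

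## 4 Inexpressivity

We now show that a local logic needs exponential width, and that a bystander needs two actions.

**Theorem 8.** *Let $a,b\in A\subseteq Ag$. Let $p,q,s$ be distinct propositions such that every agent observes $s$, and $a$ observes $q$ but $b$ does not. Suppose that a sentence of a local fixpoint logic of width $w$ holds in exactly the tree-arenas that satisfy $\langle\!\langle A\rangle\!\rangle\mathrm Fp$. Then:*

1. *there is $\varepsilon>0$ such that $w(n)\ge2^{n^\varepsilon}$ for all large $n$;*
2. *if actions are public, then $w(n)\ge2^{n-O(\log n)}$.*

We construct tree-arenas in which the coalition wins exactly when two large families of sets intersect. Each family is visible only in one half of the tree, and the two halves meet in few cells.

Let $n\ge2$, $h=\lceil\log_2n\rceil+1$ and $D=h+n$. Let $\mathcal M_n$ be the set of subsets of $\{1,\dots,n\}$ of size $\lfloor n/2\rfloor$. For $F_0,F_1\subseteq\mathcal M_n$, the tree-arena $t(F_0,F_1)$ describes the following game, in which step $k$ leads to depth $k$.

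1. In steps $1,\dots,h-1$, the environment picks an *index* $\ell\in\{1,\dots,n\}$. It chooses the binary digits of $\ell-1$ one at a time, and displays them on $q$.
2. In step $h$, agent $a$ plays an action $\alpha$. Simultaneously the environment picks a *side* $j\in\{0,1\}$. Proposition $s$ holds at depth $h$ if and only if $j=1$.
3. In steps $h+1,\dots,D$, agent $b$ plays actions $\beta_1,\dots,\beta_n$. Let $W=\{k\mid\beta_k=1\}$.
4. Proposition $p$ holds at depth $D$ if and only if $\alpha,\beta_1,\dots,\beta_n\in\{0,1\}$, all other actions played so far by members of $A$ are $0$, and
$$W\in F_j\qquad\text{and}\qquad(\ell\in W\iff\alpha=1).$$

All joint actions are possible at every step. The environment makes no other choice, and no proposition holds anywhere else. A node is thus a sequence of joint actions together with the choices made so far by the environment.

For fixed $n$, these tree-arenas have the same underlying tree, and they differ only in $p$ at depth $D$. Each is the unfolding of a finite system and has arity at most $2|Act|$.

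**Lemma 9.** *The tree-arena $t(F_0,F_1)$ satisfies $\langle\!\langle A\rangle\!\rangle\mathrm Fp$ if and only if $F_0\cap F_1\neq\emptyset$.*

*Proof.* Let $S\in F_0\cap F_1$. Agent $a$ observes $q$, so she can play $\alpha=1$ exactly when $\ell\in S$. Agent $b$ plays so that $W=S$, and all other actions of the coalition are $0$. This profile wins.

Conversely, fix a winning profile, and consider its outcomes in which the agents outside $A$ always play $0$. There is one for each pair $(\ell,j)$, and all of them satisfy the conditions of item 4. The action $\alpha$ is chosen before the side is shown, so it depends only on $\ell$. Let $S$ be the set of indices for which $\alpha=1$.

Before depth $D$, the observations of $b$ on these outcomes are determined by $j$, $\alpha$ and her own earlier actions. Hence $W$ is a function $W(j,\alpha)$.

Fix $j$. If $S\ne\emptyset$, then $S\subseteq W(j,1)\in F_j$. If $S\ne\{1,\dots,n\}$, then $W(j,0)\in F_j$ and $W(j,0)\subseteq S$. Sets in $F_j$ have size $\lfloor n/2\rfloor$, which is neither $0$ nor $n$. So $S$ is neither full nor empty, and $W(j,0)\subseteq S\subseteq W(j,1)$. The two outer sets have the same size, whence $S\in F_j$. This holds for both $j$. ∎

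Let $\mathcal M$ be a finite set, and let $\Gamma(F_0,F_1)$ be a parity game for each pair $F_0,F_1\subseteq\mathcal M$. We say that these games are *glued along* a finite set of positions, called *ports*, if the following conditions hold.

- Every game contains all the ports, and all games start at the same port.
- The positions of each game are partitioned into *left* and *right* ones. The left positions, with their owners, priorities and outgoing moves, depend only on $F_0$. The right ones depend in the same way only on $F_1$.
- Every move from left to right, or from right to left, ends in a port.

The next lemma is proved in Appendix A.

**Lemma 10.** *Suppose that the games $\Gamma(F_0,F_1)$ are glued along $m$ ports and take their priorities from a common set of size $d$. If Eve wins $\Gamma(F_0,F_1)$ exactly when $F_0\cap F_1\ne\emptyset$, then $|\mathcal M|\le dm\log_2(m+2)$.*

*Proof of Theorem 8.* Let $\varphi$ be the sentence, let $r\geq 1$ bound the radii of its operators, and let $n\ge r$. Let $\Gamma(F_0,F_1)$ be the evaluation game of $\varphi$ on $t(F_0,F_1)$. By Lemma 9, Eve wins it exactly when $F_0\cap F_1\ne\emptyset$.

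Since $s$ is public, all nodes of a cell of depth at least $h$ have the same side. Call a cell *right* if it has depth at least $h$ and side $1$, and *left* otherwise. A position $(\psi,e)$, and the auxiliary positions that follow it, are left or right according to the cell of $e$. The ports are the positions $(\psi,e)$ whose cell has depth less than $h+r$. As $h+r\le D$, these cells do not depend on $F_0$ or $F_1$.

If $C$ is a left cell, every right node of $N_r(C)$ lies at most $r$ steps below a node of depth less than $h$. It thus has depth less than $h+r$. If $C$ is a right cell, the left nodes of $N_r(C)$ have depth less than $h+r$ for the same reason.

Consequently, every move between left and right ends in a port. Moreover, the left cells and their labelled neighbourhoods depend only on $F_0$, and the right ones only on $F_1$. By locality, so do the moves. The games are therefore glued along the ports.

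There are at most $(h+r)\cdot2n\cdot|Act|^{h+r}$ nodes of depth less than $h+r$. For large $n$ this is at most $n^\kappa$, where $\kappa=2+\lceil\log_2|Act|\rceil$. So the number $m$ of ports satisfies
$$m\le|\varphi|\,n^\kappa\,w(n^\kappa),$$
where $|\varphi|$ is the number of subformulas of $\varphi$. If actions are public, the nodes of a cell differ only by the digits of their index. Cells then have at most $n$ nodes, and $m\le|\varphi|\,n^\kappa\,w(n)$.

On the other hand, $|\mathcal M_n|\ge2^n/(n+1)$, and the number of priorities depends only on $\varphi$. Lemma 10 gives $m\ge2^n/n^3$ for large $n$. Hence $w(n^\kappa)\ge2^n/n^{\kappa+4}$ for large $n$, which yields the first claim with $\varepsilon=1/(2\kappa)$. With public actions we get $w(n)\ge2^n/n^{\kappa+4}$, which is the second claim. ∎

For public actions and objectives, this identifies the coalitions that have a characterisation of polynomial width.

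**Corollary 11.** *Suppose that actions are public and that all agents observe two distinct propositions $p$ and $s$. For every nonempty coalition $A$, the following are equivalent:*

1. *all members of $A$ observe the same propositions;*
2. *$\langle\!\langle A\rangle\!\rangle\mathrm Fp$ is definable in the epistemic μ-calculus;*
3. *$\langle\!\langle A\rangle\!\rangle\mathrm Fp$ is definable in some local fixpoint logic of polynomial width.*

*Proof.* Under (1), the coalition behaves as a single agent $a\in A$ with an observable objective, and the known formula applies [3, 6]:
$$\mu X.\ p\vee\bigvee_{\alpha\in\prod_{i\in A}Act_i}K_a\Box\Big(\bigwedge_{i\in A}act_i=\alpha_i\ \to X\Big).$$
Its $(k+1)$-th approximant is the union of the $\sim_a$-classes from which $A$ can force $p$ within $k$ steps, and König's lemma gives (2). Clearly (2) implies (3). If (1) fails, some proposition $q$ is observed by one member and not by another. Then $q\notin\{p,s\}$, and Theorem 8 excludes (3). ∎

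The knowledge of a bystander is not a local operator of $t$, even when she has a single action, so Theorem 8 does not cover it. The same tree-arenas nevertheless show that Theorem 3 needs both actions.

**Theorem 12.** *Let $Ag=\{a,b\}$, with public actions $Act_a=Act_b=\{0,1\}$, and let $O_a=AP=\{p,q,s\}$ and $O_b=\{p,s\}$. No sentence of the epistemic μ-calculus with past over $\{a,b,c\}$ holds at the root of $t^{(1)}$ exactly when $t$ satisfies $\langle\!\langle a,b\rangle\!\rangle\mathrm Fp$.*

*Proof sketch.* The relation $\sim_c$ links the two halves of $t(F_0,F_1)$ at every depth. Down to depth $D$, this adds only $O(n)$ ports. Below depth $D$, all nodes have the same future. We can then replace the infinite part of the evaluation game by the evaluation of finitely many fixed formulas at depth $D$, after which Lemma 10 applies. The full proof is in Appendix B. ∎

## 5 Conclusions

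Under synchronous perfect recall, and given a public proposition, two agents who observe different propositions put reachability beyond every local fixpoint logic of polynomial width. With public actions, the subset construction is optimal up to a polynomial factor. The inexpressibility theorem of [5] thus has a counterpart that survives past operators, observable objectives and arbitrary one-step operators.

It has no counterpart for all ways of adding agents. On the tree-arenas of Definition 1, a bystander with two actions lets the alternation-free epistemic μ-calculus with past express all of $\mathrm{ATL}_i$, whereas a bystander with one action does not. That translation simulates a Turing machine, and offers no algorithmic benefit.

Our lower bounds use the monotonicity of fixpoints and the presence of a public signal. We leave open the case of inflationary fixpoints. We also leave open whether past operators suffice for signatures with no public signal and no bystander.

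## References

[1] R. Alur, T. A. Henzinger and O. Kupferman. Alternating-time temporal logic. *J. ACM* 49(5), 2002.

[2] D. Berwanger, Ł. Kaiser and B. Puchala. A perfect-information construction for coordination in games. *FSTTCS*, 2011.

[3] R. Bozianu, C. Dima and C. Enea. Model checking an epistemic μ-calculus with synchronous and perfect recall semantics. *TARK*, 2013. arXiv:1310.6434.

[4] N. Bulling and W. Jamroga. Alternating epistemic mu-calculus. *IJCAI*, 2011.

[5] C. Dima, B. Maubert and S. Pinchinat. The expressive power of epistemic μ-calculus. arXiv:1407.5166, 2014.

[6] C. Dima, B. Maubert and S. Pinchinat. Relating paths in transition systems: the fall of the modal mu-calculus. *ACM Trans. Comput. Logic* 19(3), 2018.

[7] M. Göös and J. Suomela. Locally checkable proofs in distributed computing. *Theory of Computing* 12, 2016.

[8] E. Grädel, W. Thomas and T. Wilke, editors. *Automata, Logics, and Infinite Games*. LNCS 2500, Springer, 2002.

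[9] D. P. Guelev, C. Dima and C. Enea. An alternating-time temporal logic with knowledge, perfect recall and past: axiomatisation and model-checking. *J. Applied Non-Classical Logics* 21(1), 2011.

[10] W. Jamroga, M. Knapik and D. Kurpiewski. Fixpoint approximation of strategic abilities under imperfect information. *AAMAS*, 2017. arXiv:1612.02684.

[11] M. Jurdziński. Small progress measures for solving parity games. *STACS*, 2000.

[12] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[13] R. van der Meyden and N. V. Shilov. Model checking knowledge and time in systems with perfect recall. *FSTTCS*, 1999.

[14] A. Nayyar, A. Mahajan and D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Trans. Automatic Control* 58(7), 2013.

[15] G. L. Peterson and J. H. Reif. Multiple-person alternation. *FOCS*, 1979.

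[16] N. V. Shilov and N. O. Garanina. Combining knowledge and fixpoints. Preprint 98, A. P. Ershov Institute of Informatics Systems, 2002.

[17] I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation* 164(2), 2001.

## A Proof of Lemma 10

Exchange the players and add one to all priorities. Eve now wins $\Gamma(F_0,F_1)$ exactly when $F_0\cap F_1=\emptyset$. We attach a short certificate to each game that she wins, and show that games with the same certificate can be combined.

**Certificates.** Fix a positional winning strategy $\sigma$, and let $R$ be the set of ports reachable under $\sigma$. A *segment* is a path with at least one move that follows $\sigma$, goes from a port of $R$ to a port, and meets no port in between. Its *priority* is the least priority of its positions other than the last.

For $v\in R$ and an odd priority $k$, consider the chains of consecutive segments that start at $v$ and use only segments of priority at least $k$. Let $r_k(v)$ be the largest number of segments of priority exactly $k$ in such a chain.

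We have $r_k(v)\le m$. Otherwise two segments of priority $k$ in one chain would start at the same port. This would give a reachable cycle that follows $\sigma$ and has least priority $k$, although $\sigma$ is winning.

By definition, every segment of priority $j$ from $v$ to $v'$ satisfies
$$r_k(v)\ge r_k(v')\ \text{ for all odd }k\le j,\quad\text{with strict inequality if }k=j.\tag{1}$$
The *certificate* consists of $R$ and the functions $r_k$. There are at most $(1+(m+1)^d)^m\le(m+2)^{dm}$ certificates.

**Combining strategies.** Suppose that $\sigma$ in $\Gamma(F_0,F_1)$ and $\sigma'$ in $\Gamma(F_0',F_1')$ yield the same certificate. In $\Gamma(F_0,F_1')$, let Eve follow $\sigma$ at left positions and $\sigma'$ at right positions.

Cut a resulting play at its visits to ports. A piece changes side only when it reaches the next port. So each piece is a path of $\Gamma(F_0,F_1)$ following $\sigma$, or a path of $\Gamma(F_0',F_1')$ following $\sigma'$. By induction, all the ports visited belong to $R$.

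If the play visits ports finitely often, its last piece is a suffix of a play that follows $\sigma$ or $\sigma'$, and Eve wins. Otherwise the play is an infinite chain of segments, all satisfying (1). If the least priority $k$ occurring infinitely often were odd, then $r_k$ would eventually never increase and would decrease infinitely often, which is impossible. So Eve wins $\Gamma(F_0,F_1')$.

**Counting.** Eve wins the $2^{|\mathcal M|}$ games $\Gamma(F,\mathcal M\setminus F)$. If those for $F$ and $F'$ have the same certificate, she also wins $\Gamma(F,\mathcal M\setminus F')$ and $\Gamma(F',\mathcal M\setminus F)$. Then $F\subseteq F'$ and $F'\subseteq F$. Hence the certificates are distinct, and $2^{|\mathcal M|}\le(m+2)^{dm}$. ∎

## B Proof of Theorem 12

Suppose that such a sentence $\varphi$ exists, and put it in negation normal form. Identify $t^{(1)}$ with $t$. In $t(F_0,F_1)$, the relation $\sim_a$ is equality, the classes of $\sim_b$ are the cells, and the classes of $\sim_c$ are the levels. We consider the ordinary evaluation game of $\varphi$, whose positions are pairs $(\psi,x)$.

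**Excursions.** We summarise the plays below depth $D$ by their exits, as is done for pushdown games [17].

An *entry* is a position $(\psi,x)$ where $|x|=D$ and $\psi$ begins with $\Diamond$ or $\Box$. An *excursion* is the part of a play that runs from an entry until the first return to depth $D$, if there is one. If it returns at $(\psi',y)$, its *exit* is $(y,\psi',k)$, where $k$ is the least priority seen strictly between the entry and the return.

Let $\Lambda$ be the finite set of pairs of a subformula and a priority. A *colouring* $E$ assigns a subset of $\Lambda$ to each node of depth $D$. It *allows* the exit $(y,\psi',k)$ if $(\psi',k)\in E(y)$. It is *sufficient* for an entry if Eve has a strategy from that entry under which every excursion either has an allowed exit, or never returns and is won by her.

**Claim.** *For each $\psi$ beginning with $\Diamond$ or $\Box$, there is a formula $\chi_\psi$, independent of $n$, $F_0$ and $F_1$, with the following properties. It is built from atoms in $\Lambda$ by finite conjunctions and disjunctions and by $K_b,\hat K_b,K_c,\hat K_c$. A colouring $E$ is sufficient for $(\psi,x)$ if and only if $x$ satisfies $\chi_\psi$ when the atoms are interpreted by $E$.*

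*Proof of the claim.* For a finite set $T$ of formulas, let $\nabla_iT=K_i\bigvee T\wedge\bigwedge_{\theta\in T}\hat K_i\theta$. Given a colouring $E$ and a node $y$ of depth $D$, put
$$\lambda_y=\bigwedge E(y),\qquad \xi_y=\nabla_b\{\lambda_{y_1}\mid y_1\sim_by\},\qquad \zeta=\nabla_c\{\xi_{y_1}\mid |y_1|=D\}.$$
Over all our tree-arenas and all colourings, only finitely many formulas $\lambda_x\wedge\xi_x\wedge\zeta$ arise. Let $\chi_\psi$ be the disjunction of those that arise from some $E$ and $x$ such that $E$ is sufficient for $(\psi,x)$. A node satisfies its own formula, so sufficiency implies $\chi_\psi$.

Conversely, let $E$ be sufficient for $(\psi,x)$. Let $x'$ satisfy $\lambda_x\wedge\xi_x\wedge\zeta$ in a second tree-arena of our family, with colouring $E'$. Between the two coloured levels, write $y\,Z\,y'$ if $y'$ satisfies $\lambda_y\wedge\xi_y$. Then $x\,Z\,x'$, and $y\,Z\,y'$ implies $E(y)\subseteq E'(y')$.

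The relation $Z$ has the back-and-forth property for $\sim_b$. This follows from the two conjuncts of $\nabla_b$, since both the formula $\xi_y$ and its truth value are constant on cells. It has the same property for $\sim_c$: the formula $\zeta$ matches each cell on either side with a cell on the other side, and the corresponding formula $\xi_y$ matches their nodes.

A node below the coloured level is a pair $(y,\tau)$, where $\tau$ is a nonempty sequence of joint actions. Its label depends only on $\tau$. Moreover, $(y,\tau)\sim_b(y_1,\tau_1)$ if and only if $y\sim_by_1$ and $\tau=\tau_1$, and $(y,\tau)\sim_c(y_1,\tau_1)$ if and only if $|\tau|=|\tau_1|$.

Relating $(y,\tau)$ to $(y',\tau)$ whenever $y\,Z\,y'$ therefore gives a bisimulation between the excursions from $(\psi,x)$ and those from $(\psi,x')$. It preserves subformulas, and thus owners and priorities. It sends exits allowed by $E$ to exits allowed by $E'$. Eve can copy her strategy along it, so $E'$ is sufficient for $(\psi,x')$. This proves the claim.

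**Removing the infinite part.** Delete all positions below depth $D$. From an entry $(\psi,x)$, let the players instead play the evaluation game of $\chi_\psi$ from $x$. When they reach an atom $(\psi',k)$ at a node $y$, the play passes through a position of priority $k$ and resumes at $(\psi',y)$. We call $(y,\psi',k)$ its exit. The other new positions get a priority larger than all the old ones. By the claim, the same colourings are sufficient for each entry in the old game and in the new one.

The two games have the same winner. Indeed, suppose that Eve has a winning strategy in one of them. In the other game she maintains a matching play that follows this strategy, and she copies moves outside excursions.

At an entry, the exits that her strategy can produce from the matching play form a sufficient colouring. She plays the excursion with a strategy witnessing that this colouring is also sufficient in the current game. If the excursion does not return, she wins. Otherwise she extends the matching play by an excursion with the same exit. The two plays agree outside excursions and have the same least priority in each excursion, so she wins in this case too.

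**Gluing.** Call a node right if it has depth at least $h$ and side $1$, and left otherwise. Positions are left or right according to their node.

We split each $\sim_c$-jump at a depth $k$ with $h<k\leq D$ into three moves, including the jumps inside the formulas $\chi_\psi$. For the modal subformula $\theta$ concerned, the jumping player first moves to a position $(\theta,k)$, then to $(\theta,k,j)$ for a side $j$ of their choice, and then to a node of that depth and side. The positions $(\theta,k,1)$ are right, and the other added positions are left. The added positions have the priority of the position from which the jump starts, so the winner is unchanged.

Take as ports these added positions, together with all positions whose node has depth at most $h$. Jumps along $\sim_a$ and $\sim_b$ stay within a cell. Moves to a child or a parent pass between left and right only between depths $h-1$ and $h$. So every move between left and right ends in a port. The left part depends only on $F_0$, and the right part only on $F_1$.

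The games are thus glued along a number of ports polynomial in $n$, and their number of priorities is independent of $n$. By Lemmas 9 and 10, $2^n/(n+1)$ is bounded by a polynomial in $n$, a contradiction. ∎
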